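# The Cost of an Uncertain Time Shift in Distributed Iterative Learning Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines how fast a team of identical linear single-input, single-output agents can learn when their relative degree is known only to within $D$ samples. We study the first-order distributed iterative learning control (ILC) rule of Hock and Schoellig, with an arbitrary causal learning function and the time shift set to the largest candidate. Speed is measured by one minus the worst spectral radius over long trials. On every graph with a spanning tree rooted at the leader, the best such margin is $e^{-D}$ times the best margin for a known relative degree, up to a factor polynomial in $D$. An explicit model-based filter attains this. The impossibility proof shows that $D+1$ successive shifts of a causal Toeplitz symbol cannot keep their eigenvalues in the right half-plane unless the moduli spread by a factor $e^{D-O(\log D)}$. A longer time shift still costs a factor of about $2^D$ if the margin must hold for all trial lengths. For a fixed plant and a misadjusted shift, consensus feedback does not remove the exponential loss, and it can destroy stability at an offset of one sample.

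## I. INTRODUCTION

Iterative learning control improves a feedforward input by using the errors of earlier executions of a task [1]. In a multi-agent system, each agent may see only its errors relative to its neighbors. Every ILC rule must also decide which error sample to attribute to which input sample. This is done by a time shift, which is meant to equal the relative degree of the plant, including all delays.

Hock and Schoellig [2], [3] showed that, with the correct shift, distributed ILC admits any causal learning function whose first coefficient passes a scalar test. They also showed that consensus feedback leaves the test unchanged. Both arguments rely on triangular lifted matrices. In their quadrotor experiment, however, the shift of 49 samples had to be found empirically. If it exceeds the relative degree, the matrices are no longer triangular.

For a single agent, time shifts and relative degree are studied in [4]. Divergence under a wrongly estimated delay is discussed in [5]. A common remedy for phase errors is a low-pass Q-filter, which gives up exact tracking [1]. Without one, the usual frequency-domain convergence test cannot hold for two consecutive shifts, because a shift of one sample reverses the sign at the Nyquist frequency. We know of no earlier result that determines the best rate over all learning functions for a range of shifts.

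In this paper, we show that one learning function can serve any finite range of relative degrees, with a rate independent of the trial length. We then prove that its rate is optimal up to a polynomial factor: asymptotically, each sample of uncertainty costs a factor $e$.

The closest mathematical work concerns a single shift. Schmidt and Spitzer [6] and Day [7] describe limiting Toeplitz spectra through the moduli of roots, for banded and rational symbols. Our Lemma 1 is a version of their criterion for power series. Shapiro and Štampach [8] use it to obtain separating curves from real spectra, an idea related to our Lemma 2. That positive Toeplitz minors force real dominant roots is familiar from total positivity; see, e.g., [9]. Our contribution is the sharp inequality that links different shifts.

Section II collects classical tools, and Section III formulates the problem. Section IV gives the filter and the matching limit, whose main step is proved in Section V. Section VI treats longer shifts and feedback. Section VII applies the results to the quadrotor model, and Section VIII concludes.

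## II. PRELIMINARIES ON TOEPLITZ MATRICES AND FUNCTION THEORY

For a formal series $a(\zeta)=\sum_{j\ge0}a_j\zeta^j$, with $a_j=0$ for $j<0$, let
$$T_{n,s}(a)=[a_{s+i-j}]_{i,j=1}^n,\qquad \Delta_{n,s}=\det T_{n,s}(a),\qquad \Delta_{0,s}=1 .$$
The spectral radius is denoted by $\rho$. All $O(\cdot)$ constants are absolute. We use the following facts.

**(F1) Determinant identities** (Jacobi, Desnanot, MacMahon; see [10]). If $a_0\ne0$ and $1/a=\sum c_j\zeta^j$, then
$$|\Delta_{n,s}|=|a_0|^{n+s}\,\big|\det[c_{n+i-j}]_{i,j=1}^s\big| .$$
For $n\ge1$,
$$\Delta_{n,s}^2=\Delta_{n+1,s}\Delta_{n-1,s}+\Delta_{n,s+1}\Delta_{n,s-1}.\tag{1}$$
For $a=(1+\zeta)^D$ and $0\le s\le D$, the determinant equals
$$B_{n,s}=\prod_{i=1}^s\prod_{j=1}^{D-s}\frac{n+i+j-1}{i+j-1}.$$

**(F2) Hadamard's theorem** [11]. Let $\sum c_j\zeta^j$ converge near $0$, and let $R$ be the radius of the largest centered disc in which it is meromorphic. List the moduli of its poles there, with multiplicity, as $R_1\le R_2\le\cdots$, and pad a finite list with copies of $R$. Then
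$$\limsup_n\big|\det[c_{n+i-j}]_{i,j=1}^s\big|^{1/n}=(R_1\cdots R_s)^{-1}.$$

**(F3) Schmidt–Spitzer theorem** [6]. Let $a$ be a polynomial of degree $D$ with $a_0\neq0$, and let $0<s<D$. If $\mu$ is a limit of eigenvalues of $T_{n,s}(a)$ as $n\to\infty$, then the $s$th and $(s+1)$th smallest roots of $a-\mu\zeta^s$ have equal modulus.

**(F4) Total nonnegativity** [12]. A square matrix with nonnegative minors has nonnegative real eigenvalues. Deleting its last row and column does not decrease the least one.

**(F5) Beurling's estimate** [13]. Suppose a continuum joins $0$ to the circle $|\zeta|=R'$, and $|\zeta_0|<R'$. Brownian motion from $\zeta_0$ reaches the circle without meeting the continuum with probability $O((|\zeta_0|/R')^{1/2})$.

We also use the Schwarz–Pick lemma, Koebe's quarter theorem, and the following *gradient bound*: an analytic function with $|\operatorname{Im}\varphi|\le\pi$ on a disc of radius $t$ has derivative $O(1/t)$ at the center.

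## III. PROBLEM FORMULATION

### A. Agent Dynamics and Error Signals

Write $\zeta=\mathrm q^{-1}$ for the unit delay. In trial $k$, agent $i\in\{1,\dots,N\}$ has output
$$y_{i,k}=P(\zeta)u_{i,k}+y_i^0,\qquad P=\zeta^r\tilde P,\qquad \tilde P(0)\ne0,\quad r\ge1 .$$
Here $\tilde P$ is a real power series, and the free response $y_i^0$ is the same in every trial. The error is
$$e_{i,k}=\sum_j a_{ij}(y_{j,k}-y_{i,k})+a_{i0}(y_{des}-y_{i,k}),$$
where the $a_{ij}\in\{0,1\}$ describe a directed graph with virtual leader $0$.

Let $H$ be the Laplacian of the agents' graph plus $\operatorname{diag}(a_{i0})$. We assume a spanning tree rooted at the leader. The eigenvalues $\lambda_i$ of $H$ then have positive real parts. By the Perron–Frobenius theorem, $\lambda_1=\min_i\operatorname{Re}\lambda_i$ is itself an eigenvalue.

### B. Input Update

For a real causal learning function $L=\sum_{j\ge0}l_j\zeta^j$ and a time shift $\sigma$, the rule of [2] is
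$$u_{i,k+1}(t)=u_{i,k}(t)+L(\zeta)e_{i,k}(t+\sigma),\qquad 0\le t<n .\tag{2}$$
Errors are recorded at times $0,\dots,n-1+\sigma$ and are zero at negative times. Input samples after time $n-1$ are not updated.

Put $g=L\tilde P$ and call $s=\sigma-r$ the *offset*. The stacked inputs satisfy
$$\mathrm U_{k+1}=\big(I-H\otimes T_{n,s}(g)\big)\mathrm U_k+\delta,\tag{3}$$
with $\delta$ independent of $k$.

If $s<0$, then $T_{n,s}$ is strictly triangular and the spectral radius in (3) is one. The shift must therefore be at least the largest candidate for $r$. With that choice and $D+1$ consecutive candidates, the offset ranges over $0,\dots,D$.

### C. Convergence Margin

**Definition 1.** The *optimal margin* is
$$\varepsilon_D(H)=\sup_L\Big(1-\limsup_{n\to\infty}\max_{0\le s\le D}\rho\big(I-H\otimes T_{n,s}(L\tilde P)\big)\Big).$$

The function $L$ may depend on $\tilde P$, $H$ and $D$, but not on $n$ or $s$. Since $\|A^k\|\ge\rho(A)^k$, a small margin $\varepsilon$ means that at least order $1/\varepsilon$ trials are needed to halve the worst input error. The scalar test of [2] gives
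$$\varepsilon_0(H)=1-\min_{\gamma\in\mathbb R}\max_i|1-\gamma\lambda_i|>0.\tag{4}$$

## IV. DISTRIBUTED LEARNING WITH AN UNCERTAIN SHIFT

Define
$$G_D(\zeta)=\prod_{j=1}^D\frac{j+(D+1-j)\zeta}{D+1}.$$
This product also occurs in the enumeration of labeled trees [14].

**Theorem 1.** *For all $n\ge1$ and $0\le s\le D$, the eigenvalues of $T_{n,s}(G_D)$ lie in $[e^{-D-1/3},1]$. If $\gamma$ attains the minimum in (4), then $L=\gamma G_D/\tilde P$ gives (3) a spectral radius of at most $1-e^{-D-1/3}\varepsilon_0(H)$ for all these $n$ and $s$.*

No Q-filter is used. If some choice of the learned samples makes all errors vanish, it is the unique fixed point, and the iteration converges to it.

*Proof.* The causal Toeplitz matrices of $G_D$ are products of nonnegative bidiagonal matrices, so their minors are nonnegative. Hence (F4) applies to the submatrix $T_{n,s}(G_D)$. Its row sums are at most $G_D(1)=1$. For $s\in\{0,D\}$ it is triangular, with diagonal $D!/(D+1)^D\ge e^{-D}$.

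Let $0<s<D$. By (F4), the least eigenvalue is nonincreasing in $n$ and has a limit $\mu_\infty$. Put $\alpha=s+\frac12$ and $\beta=D-s+\frac12$. The circle $|\zeta|=\alpha/\beta$ encloses exactly $s$ zeros of $G_D$. On this circle, $|\zeta^{-s}G_D|$ is smallest at $-\alpha/\beta$, where it equals
$$\Big(\frac\beta\alpha\Big)^s\prod_{j=1}^D\frac{|j-\alpha|}{\beta}=w_sw_{D-s},\qquad w_k=\frac{\prod_{j=1}^k(j-\frac12)}{(k+\frac12)^k}.$$
Rouché's theorem and (F3) give $\mu_\infty\ge w_sw_{D-s}$. Moreover $w_0=1$ and
$$\log\frac{w_{k-1}}{w_k}=k\log\frac{2k+1}{2k-1}\le1+\frac1{3(4k^2-1)} .$$
Summation yields $w_k\ge e^{-k-1/6}$, which proves the first claim.

The second claim follows from $|1-\gamma\lambda_i\mu|\le(1-\mu)+\mu|1-\gamma\lambda_i|$ for $0\le\mu\le1$. ∎

**Remark 1.** The filter uses the model $\tilde P$, and it is causal but not necessarily stable. As in [2], the guarantee is spectral and does not bound the learning transient.

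The exponent in Theorem 1 cannot be improved on any graph.

**Theorem 2.** *There is an absolute constant $C_1$ such that, for all plants and graphs as in Section III and all $D\ge0$,*
$$e^{-D-1/3}\;\le\;\frac{\varepsilon_D(H)}{\varepsilon_0(H)}\;\le\;C_1(D+1)^5e^{-D}.$$

The upper bound rests on the following result, proved in Section V.

**Theorem 3.** *Let $g$ be a real formal power series, let $D\ge1$, and let*
$$K=\{\mu:\ 1\le|\mu|\le e^M,\ \operatorname{Re}\mu\ge0\}.$$
*Suppose that, for $0\le s\le D$ and all large $n$, the eigenvalues of $T_{n,s}(g)$ lie in a fixed compact subset of the interior of $K$. Then $M\ge D-5\log(D+1)-O(1)$.*

*Proof of Theorem 2.* The lower bound is Theorem 1, and the case $D=0$ is trivial. Suppose $L$ has margin greater than $\varepsilon>0$. For $n$ beyond some $n_0$ and $0\le s\le D$, every eigenvalue $\mu$ of $T_{n,s}(g)$ satisfies $|1-\lambda_i\mu|\le1-\varepsilon$ for all $i$.

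Let $Z$ be the closure of the set of these eigenvalues. It is invariant under conjugation. The constraint for $\lambda_1$ makes it a compact subset of the open right half-plane. Let $m$ and $m'$ be the least and greatest moduli in $Z$. Then $\varepsilon\le\lambda_1m$.

Take $\mu\in Z$ with $|\mu|=m'$. Averaging $|1-\lambda_i\mu|^2\le1$ and $|1-\lambda_i\bar\mu|^2\le1$ gives $m'|\lambda_i|^2\le2\operatorname{Re}\lambda_i$. For $\gamma=m'/2$, it follows that $|1-\gamma\lambda_i|^2\le1-\gamma\lambda_1$. Thus $\varepsilon_0(H)\ge\lambda_1m'/4$, and
$$\varepsilon\le4\varepsilon_0(H)\,m/m'.\tag{5}$$
Now apply Theorem 3 to $2g/m$ with $e^M=4m'/m$. ∎

## V. THE EIGENVALUE SPREAD

Assume the hypotheses of Theorem 3. The offset $s=0$ gives $1\le g_0\le e^M$. Put
$$W=\mathbb C\setminus K,\qquad b_s(\zeta)=\zeta^{-s}g(\zeta),$$
and let $1\le s\le D$ throughout.

We first show that each offset consumes one negative zero of $g$. We then bound $g$ from above on the positive axis and from below on the negative axis. A contour integral compares the two bounds.

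### A. Separation of Roots

**Lemma 1.** *The series $g$ converges near $0$. Let $R$ be its radius of meromorphy. List the moduli of the zeros of $g-\mu\zeta^s$ in $|\zeta|<R$ as $R_1(\mu)\le R_2(\mu)\le\cdots$, padded with $R$. Then $R_s(\mu)<R_{s+1}(\mu)$ for all $\mu\in\overline W$. The $D$ smallest zeros of $g$ are simple and have the form $-e^{x_j}$, with*
$$-M\le x_1<\dots<x_D\le M .$$

*Proof.* By (F1) with $s=1$, the coefficients of $1/g$ grow at most exponentially. This gives convergence.

Choose a closed annular sector in the interior of $K$ that contains the spectra for large $n$. Its complement $W'$ is connected and contains $\overline W$. The functions $n^{-1}\log|\det(T_{n,s}-\mu I)|$ are harmonic and locally uniformly bounded on $W'$.

For each $k$, the diagonal entries of $T_{n,s}^k$ are bounded in $n$, and all but $2ks$ of them equal a fixed number. Hence $n^{-1}\operatorname{tr}T_{n,s}^k$ converges, and so do these functions for $|\mu|>e^M$. By normality they converge on $W'$ to a harmonic function $V$. By (F1) and (F2),
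$$V(\mu)=\log g_0-\sum_{j\le s}\log R_j(\mu).\tag{6}$$

Consider the set of $\mu\in W'$ with $R_s=R_{s+1}$. By Rouché's theorem it is relatively closed and omits all large $\mu$. We show that it is open, and hence empty.

Let $\mu_0$ belong to it. After a substitution $\mu=\mu_0+t^k$, the first $s+1$ list entries at $\mu_0$ continue near $t=0$ as moduli of nonzero analytic root branches or as the constant $R$. Insert the entries $1,\dots,s$ into the right side of (6), and then the entries $1,\dots,s-1,s+1$. Both choices give harmonic functions of $t$ that are at most $V$ and equal it at $t=0$. By the maximum principle, both equal $V$ near $0$. Two different selections of $s$ entries therefore minimize the product, which forces $R_s=R_{s+1}$ near $\mu_0$.

At $\mu=0$ we obtain $R_1<\dots<R_{D+1}$. The first $D$ zeros of $g$ are therefore simple and real. For $\mu\le0$, the product of the negatives of the $s$ smallest roots is real, continuous and nonzero. It is asymptotic to $-g_0/\mu>0$ as $\mu\to-\infty$, so it is positive at $\mu=0$. Since this holds for each $s$, all $D$ zeros are negative.

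Finally, $V(0)=\log g_0-x_1-\dots-x_s$ lies in $[0,M]$, as does $\log g_0$. Taking differences gives $|x_s|\le M$. ∎

Call the $s$ smallest roots of $g-\mu\zeta^s$ *inner*. Let $I_s$ consist of $0$ and the inner roots for all $\mu\in W$. By Lemma 1, $I_s$ is open and relatively compact in $|\zeta|<R$, and $b_s:I_s\to W\cup\{\infty\}$ is proper of degree $s$. Its only pole is $0$, so $I_s$ is connected.

Let $\Omega_s$ be $I_s$ together with the bounded components of its complement. This domain is simply connected and symmetric about the real axis, so it meets that axis in an interval. On $\partial\Omega_s\subset\partial I_s$ we have $b_s\in\partial K$, and in particular $|b_s|\ge1$.

**Lemma 2.** *The function $g$ is analytic on $\overline{\Omega_s}$, and its zeros there are exactly $-e^{x_1},\dots,-e^{x_s}$.*

*Proof.* Any further zero or pole would lie in a component $J\neq I_s$ of $b_s^{-1}(W\cup\{\infty\})$ that is contained in a bounded component of $\mathbb C\setminus I_s$. Then $J$ is relatively compact in $\Omega_s$, and $b_s$ maps it onto $W\cup\{\infty\}$.

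Choose $\zeta\in I_s$ of larger modulus than every point of $J$. For $\mu=b_s(\zeta)$, the set $J$ contains a root that is not inner but is smaller than the inner root $\zeta$. This is impossible. ∎

### B. An Inverse Branch

On the upper half of $\Omega_s$, write $\zeta=e^z$ with $0<\operatorname{Im}z<\pi$. Define
$$F(z)=\log g(e^z),\qquad f_s(z)=F(z)-sz,$$
using the branch that is real at $\zeta=0$. With $x_0=-\infty$, we have $\operatorname{Im}F(x+\mathrm i\pi)=j\pi$ between $x_j$ and the next zero. Put
$$S=\{f:\ -\pi<\operatorname{Im}f<0,\ e^f\in W\},\qquad \Pi=\{f:\ \operatorname{Re}f>M,\ |\operatorname{Im}f|<\pi\}.$$

**Lemma 3.** *The function $f_s$ has an analytic inverse branch $\varphi_s:S\to\{0<\operatorname{Im}z<\pi\}$ with $e^{\varphi_s}\in I_s$. It extends analytically across two half-lines:*

*(a) On $(M,\infty)$ it is real and decreasing. There it inverts $f_s$ on the maximal interval $(-\infty,\eta_s)$ where $b_s(e^x)>e^M$. By reflection it is analytic on $\Pi$.*

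*(b) On $(-\infty,0)$ it takes values $x+\mathrm i\pi$ with $-e^x\in I_s$.*

*Proof.* The function $b_s$ is real on the real axis. Hence each component $J$ of $\{\zeta\in I_s\setminus\{0\}:\operatorname{Im}b_s\ne0\}$ lies in an open half-plane. It is mapped properly onto the upper or the lower half of $W$.

Let $J$ lie in the upper half-plane. On $J$, the value $\operatorname{Im}f_s$ stays in one interval $(k\pi,(k+1)\pi)$. For small imaginary $\mu$, each preimage in $J$ is close to a zero $-e^{x_j}$ with $j\le s$. At that preimage, $\operatorname{Im}f_s=(j-s-\frac12)\pi$. Hence $k=j-s-1\le-1$, and $k$ determines $j$.

Since the zeros are simple, $J$ has degree one and is determined by $k$. The value $k=-1$ occurs just above $-e^{x_s}$, and that component defines $\varphi_s$.

We have also shown that $\operatorname{Im}f_s\le0$ on the upper half of $I_s$. A nonconstant analytic function that is real on a line, and whose imaginary part has one sign on one side, has nonzero derivative on that line. Hence $f_s'<0$ on $(-\infty,\eta_s)$. Likewise, $f_s(x+\mathrm i\pi)$ increases with positive derivative from $-\infty$ at $x=x_s$ until it reaches $0$. In both cases the local inverses agree with $\varphi_s$ below the real axis, because the component with $k=-1$ is unique. ∎

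### C. Bounds on the Real Axis

**Lemma 4.** $\varphi_s(M+1)\le0$.

*Proof.* The map $\varphi_s$ sends $\Pi$ into the strip $|\operatorname{Im}z|<\pi$. The hyperbolic density of $\Pi$ at $M+t$ is $\frac12\coth\frac t2$, and that of the strip on its axis is $\frac12$. The Schwarz–Pick lemma gives $|\varphi_s'(M+t)|\le\coth\frac t2$. Therefore $t(x)=f_s(x)-M$ satisfies
$$\frac{d}{dx}\log\sinh\frac{t(x)}2\le-\frac12,\qquad x<\eta_s .$$

Suppose $s$ is the least index violating the lemma. Then $\eta_s>0$ and $t(0)>1$. For $x\le0$, integration gives $e^{t(x)/2}\ge2\sinh(\frac12)e^{-x/2}$. Hence
$$\log b_{s-1}(e^x)=M+t(x)+x\ge M+2\log\big(2\sinh\tfrac12\big)>M.$$
If $s=1$, letting $x\to-\infty$ contradicts $g_0\le e^M$. If $s>1$, we obtain $\eta_{s-1}>0$ and $f_{s-1}(0)=f_s(0)>M+1$. Then $s-1$ also violates the lemma, a contradiction. ∎

For $s<D$, let $-e^{\xi_s}$ be the left endpoint of $\Omega_s\cap\mathbb R$. By Lemma 2, $x_s<\xi_s<x_{s+1}$. Define
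$$E(x)=\log|g(-e^x)|-jx\quad(x_j<x<x_{j+1}),\qquad \nu(x)=\min_{1\le j\le D}|x-x_j| .$$

**Lemma 5.** *If $D\ge2$, then for $x<\xi_{D-1}$,*
$$E(x)\ge-\min(|x|,M)+\log\big(1-e^{-\nu(x)}\big)-O(1).$$

*Proof.* Set $\Omega_0=\emptyset$ and $\xi_0=-\infty$. Choose $s$ with $\xi_{s-1}\le x<\xi_s$, and put $\zeta_0=-e^x$. The function
$$h(\zeta)=\frac{g(\zeta)}{\zeta^{s-1}(\zeta+e^{x_s})}$$
is analytic and zero-free on the closure of $A=\Omega_s\setminus\overline{\Omega_{s-1}}$. With $X=\log|\zeta|$, the bounds $|b_{s-1}|\ge1$ and $|b_s|\ge1$ give
$$\log|2h|\ge-\max(X,x_s)\ \text{ on }\partial\Omega_{s-1},\qquad \log|2h|\ge-(x_s-X)^+\ \text{ on }\partial\Omega_s.\tag{7}$$

Run Brownian motion from $\zeta_0$ until it leaves $A$. If $\zeta_0\in\partial\Omega_{s-1}$, it stops at once. An exit on $\partial\Omega_{s-1}$ with $X>x+t$ is possible only if the continuum $\overline{\Omega_{s-1}}$ joins $0$ to the circle of radius $e^{x+t}$. By (F5), such an exit has probability $O(e^{-t/2})$. After inversion, the same argument applies to the complement of $\Omega_s$ and exits on $\partial\Omega_s$ with $X<x-t$.

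Taking expectations in (7) therefore yields
$$\log|h(\zeta_0)|\ge-\max\{x,\ x_s,\ (x_s-x)^+\}-O(1).$$
By the definition of $h$,
$$E(x)=\begin{cases}\log|h(\zeta_0)|+\log(1-e^{x_s-x}),&x>x_s,\\ \log|h(\zeta_0)|+x_s+\log(1-e^{x-x_s}),&x<x_s.\end{cases}$$
In both cases, $E(x)\ge-|x|+\log(1-e^{-\nu(x)})-O(1)$. Since $\xi_{D-1}<M$, this proves the lemma for $x\ge-M$.

For $x<-M$ we have $s=1$ and $x<x_1$. The inverse of $1/b_1$ is univalent on the disc of radius $e^{-M}$, with derivative $g_0\ge1$ at $0$. Koebe's theorem gives $X\ge-M-2$ on $\partial\Omega_1$. Then (7) and the minimum principle give $\log|h(\zeta_0)|\ge-x_1-M-O(1)$, as required. ∎

### D. The Contour Integral

*Proof of Theorem 3.* We may assume $D\ge2$ and $M\le D$. Put $d=D-1$, $a=1/D$, $\tau=3\pi/4$ and $\varphi=\varphi_d$. Let $\Gamma$ be the polygonal path
$$M+2\ \longrightarrow\ M+2-\mathrm i\tau\ \longrightarrow\ -1-\mathrm i\tau\ \longrightarrow\ -1 .$$
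Apart from its endpoints, it lies in $S$. By Lemmas 3 and 4, $\varphi(\Gamma)$ runs from a point $z_*<0$ to a point $x_*+\mathrm i\pi$ with $x_*<\xi_d$.

Integrate $F(z)/(z-a)$ along the real axis from $-\infty$ to $z_*$, then along $\varphi(\Gamma)$, and back to $-\infty$ along $\operatorname{Im}z=\pi$. Cauchy's theorem applies in the upper half of $\Omega_d$. The singularities at the zeros are logarithmic, and the closing segment on the left contributes nothing in the limit because $F\to\log g_0$.

Take imaginary parts. The real axis contributes zero. On $\varphi(\Gamma)$ we have $F=f_d+d\cdot z$, and on the upper line we have $F=E+jz$. With $\ell(f)=\log(\varphi(f)-a)$ and $0<\operatorname{Im}\ell\le\pi$, this gives
$$0=\pi d+\operatorname{Im}\int_\Gamma(f+ad)\,\ell'(f)\,df+\pi\int_{-\infty}^{x_*}\frac{E(x)+a\,j(x)}{(x-a)^2+\pi^2}\,dx,\tag{8}$$
where $j(x)\ge0$ counts the $x_1,\dots,x_d$ below $x$.

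*The upper line.* The weight in the last integral has total mass one on $\mathbb R$. The term $\min(|x|,M)$ integrates against it to at most $2\log D+O(1)$. Moreover,
$$-\log\big(1-e^{-\nu(x)}\big)\le1+\log D+\sum_{j=1}^D\log^+\frac1{D|x-x_j|},$$
and each summand has Lebesgue integral $2/D$. By Lemma 5, the last term of (8) is at least $-3\pi\log D-O(1)$.

*The path $\Gamma$.* Integration by parts, with $0<ad<1$, gives
$$-\operatorname{Im}\int_\Gamma(f+ad)\,\ell'\,df\le\pi(M+3)+\operatorname{Im}\int_\Gamma\ell\,df .$$
The horizontal segment is traversed to the left and has $\operatorname{Im}\ell>0$, so it contributes negatively to the last integral. The vertical segments contribute
$$\int_0^\tau\log\frac{|\varphi(-1-\mathrm it)-a|}{|\varphi(M+2-\mathrm it)-a|}\,dt .\tag{9}$$

By Lemmas 3 and 4, $a-\varphi$ omits $(-\infty,0]$ on $\Pi\cap\{\operatorname{Re}f>M+1\}$. Apply the gradient bound to $\log(a-\varphi)$. It shows that the denominator in (9) is within an absolute factor of $a-z_*\ge1/D$.

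Next apply the gradient bound to $\varphi$ on $S$. It gives $\varphi'=O(1)$ on the horizontal segment and $\varphi'(-1-\mathrm it)=O(1/t)$. The numerator in (9) is therefore $O(a-z_*+D+\log(\tau/t))$. Hence (9) is at most $2\tau\log D+O(1)$.

Substituting these estimates into (8) gives $d\le M+\frac92\log D+O(1)$. ∎

## VI. LONGER SHIFTS AND COMBINATION WITH FEEDBACK

A designer might shift beyond the largest candidate relative degree. This also leads to an exponential loss, with an explicit constant.

**Theorem 4.** *Let $s_0\ge0$ and $\varepsilon>0$. If the spectral radius in (3) is at most $1-\varepsilon$ for all $n\ge1$ and all $s_0\le s\le s_0+D$, then*
$$\varepsilon\le4\varepsilon_0(H)\Big/\binom D{\lfloor D/2\rfloor}.$$

*Proof.* Define $m$ and $m'$ as in the proof of Theorem 2, now over all these $n$ and $s$, so that (5) holds. The matrices are real with eigenvalues in the open right half-plane. Hence $\Delta_{n,s_0+s}\ge m^n$ for $0\le s\le D$. For $0<\theta<m$, put
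$$Q_{n,s}=\frac{\Delta_{n,s_0+s}}{\theta^nB_{n,s}} .$$
Then $Q_{n,s}\ge1$ when $n=0$ or $s\in\{0,D\}$. Also $Q_{n,s}\to\infty$ as $n\to\infty$, because $B_{n,s}$ is a polynomial in $n$. At all other points, (1) for $\Delta$ and $B$ gives
$$Q_{n,s}^2=\omega\,Q_{n+1,s}Q_{n-1,s}+(1-\omega)\,Q_{n,s+1}Q_{n,s-1},$$
where $\omega=B_{n+1,s}B_{n-1,s}/B_{n,s}^2\in(0,1)$.

If $\min Q<1$, a minimizer with the least $n$ contradicts this identity. Thus $Q\ge1$. Taking $n=1$ and $\theta\to m$ gives $m'\ge g_{s_0+s}\ge m\binom Ds$, and (5) finishes the proof. ∎

Now add parallel feedback $u^{\mathrm{FB}}_{i,k}=C(\zeta)e_{i,k}$, with $C$ real and causal. We fix the plant, including $r$, and let the shift vary. Triangularizing $H$ makes the iteration matrix block triangular, with diagonal blocks
$$I-T_{n,s}(g_{\lambda_i}),\qquad g_\lambda=\frac{\lambda L\tilde P}{1+\lambda PC}.\tag{10}$$

**Theorem 5.** *Let $D\ge1$ and $\varepsilon>0$. Suppose the iteration with feedback has spectral radius at most $1-\varepsilon$ for $\sigma=r,\dots,r+D$ and all large $n$. Then $\varepsilon=O((D+1)^5e^{-D})$, and $g_{\lambda_1}$ has at least $D$ distinct negative zeros.*

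*Proof.* The series $g_{\lambda_1}$ is real. The eigenvalues of its Toeplitz matrices lie in the disc $|1-\mu|\le1-\varepsilon$. Apply Theorem 3 and Lemma 1 to $2g_{\lambda_1}/\varepsilon$ with $e^M=4/\varepsilon$. ∎

**Remark 2.** The independence of stability from feedback, proved in [2] for the correct shift, fails at offset one. Take a single agent with $P=\zeta/(1-\zeta)$ and $L=(1-\zeta^2)/2$. Without feedback, both offsets $s=0,1$ have spectral radius $1/2$.

The feedback $C=3/2$ stabilizes the plant and gives the symbol $(1-\zeta^2)/(2+\zeta)$, whose linear coefficient is $-1/4$. The eigenvalues of $I-T_{n,1}$ then have mean $5/4$, so the iteration is unstable for every $n$.

## VII. QUADROTOR EXAMPLE

The quadrotor model and the PD-type learning function of [2] are
$$\tilde P=\frac{\Delta t^2}2\,\frac{1+\zeta}{(1-\zeta)^2},\qquad L=\frac{k_d}{2\Delta t}(1-\zeta^2)+k_p\zeta .$$
The discretized PD feedback is a polynomial in $\zeta$. For $k_d\ne0$, the zeros of $L$ have product $-1$, so $g_{\lambda_1}$ in (10) has at most two negative zeros. For $k_d=0$, the spectral radius at offset zero is one.

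By Theorem 5, no choice of learning and feedback gains gives a margin independent of the trial length for all four offsets $0,\dots,3$. At $\Delta t=0.015$ s, this range is 45 ms. The statement concerns asymptotic convergence and is compatible with the improvement observed over 20 trials in [2].

For odd $D$, the polynomial $G_D$ contains the factor $1+\zeta$. Without feedback, the learning function of Theorem 1 is then a finite impulse response filter of degree $D+1$. It converges for all offsets $0,\dots,D$.

## VIII. CONCLUSIONS

For causal first-order distributed ILC, exact knowledge of the relative degree can be replaced by a known range and a model of the remaining dynamics. With the shift at the top of the range, the optimal margin shrinks by $e^{-D+O(\log D)}$, uniformly over all graphs with a spanning tree rooted at the leader.

For longer shifts and margins valid for all trial lengths, Theorems 1 and 4 place the cost per sample between $2$ and $e$; we have not closed this gap. Theorem 5 does not cover a delay that varies inside the feedback loop, and none of the bounds applies to rules that identify the delay between trials.
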